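# Local Norms Beyond the Ambient Dimension in Exp-concave Statistical Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization in which each loss is strongly convex and Lipschitz with respect to its own seminorm, taken from a family $\mathcal H$. In this model, Puchkin and Zhivotovskiy bounded the excess risk of empirical risk minimization (ERM) by $O((d+\log(1/\delta))/n)$. We determine the minimax rate for every family. It is
$$\min\Big\{1,\ \frac{\kappa_n+\log(1/\delta)}{n}\Big\},$$
where $\kappa_n\in[1,d]$ is the largest sum of operator-norm leverage scores of at most $n$ members of $\mathcal H$. For ERM we prove a bound that contains both the $d/n$ rate and the logarithm-free, dimension-free rate for strongly convex losses. We also show that ERM is not optimal for every family. The main tool is a deviation inequality derived from the volume of a lattice Voronoi cell. It further gives a finite-sample version of Takeuchi's criterion, with the sharp constant, for nonsmooth convex losses.

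## 1. Problem statement

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, and let $Z_1,\dots,Z_n$ be independent copies of a random element $Z\sim P$ of a set $\mathsf Z$. For a loss $f$, put
$$F(w)=Pf(w,Z),\qquad \widehat F(w)=\frac1n\sum_{i=1}^n f(w,Z_i).$$
Let $w^*$ minimize $F$ over $\mathcal W$, and let the ERM $\widehat w$ be any minimizer of $\widehat F$.

Suppose that each observation $z$ has a seminorm $\|\cdot\|_z$, its *local norm*, in which $f(\cdot,z)$ is $\sigma$-strongly convex and $L$-Lipschitz. Puchkin and Zhivotovskiy (2023) proved that, with probability at least $1-\delta$,
$$F(\widehat w)-F(w^*)\lesssim\frac{L^2\,(d+\log(1/\delta))}{\sigma n}.\tag{1}$$

This bound does not depend on which seminorms occur. For rank-one seminorms, as in linear regression, $d$ is the correct complexity. For the Euclidean norm, the dimension plays no role. Between these cases, chaining still pays for every coordinate. Uniform stability is also unavailable, because a single observation may supply all the curvature in some direction. We ask which quantity replaces $d$ in general.

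**Contributions.** Theorem 3.3 answers this question up to universal constants, for every family of local norms and every sample size and confidence level. Theorem 3.4 treats ERM itself. It recovers (1) and the optimal dimension-free bound by one argument, and gives optimal rates for nonsmooth vector-valued prediction. Proposition 3.5 shows that ERM can miss the minimax rate by a power of $n$. Our analysis of ERM rests on Lemma 5.1, which needs only a quadratic lower model of the objective at the computed solution. Theorem 3.10 is a second application of that lemma.

**Notation.** The symbols $\lesssim$ and $\asymp$ hide universal constants. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_D$ is the indicator vector of $D\subseteq[n]$. The Euclidean and operator norms are both denoted by $\|\cdot\|$. For positive semidefinite (PSD) matrices, $\|v\|_{\mathsf K}^2=v^\top\mathsf Kv$, the pseudoinverse is $\mathsf K^\dagger$, and
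$$\tau(\mathsf A,\mathsf K)=\inf\{s\ge0:\mathsf A\preceq s\mathsf K\}\in[0,\infty].$$
A function $\phi$ is $\sigma$-strongly convex in $\|\cdot\|_{\mathsf K}$ if $\phi-\frac\sigma2\|\cdot\|_{\mathsf K}^2$ is convex. Every family of matrices is assumed to have a nonzero member. Losses are integrable, and the usual measurability conventions apply.

**Structure of the paper.** Section 2 reviews earlier work, and Section 3 states the results. Sections 4 and 5 prove Theorems 3.3 and 3.4. Section 6 proves the two main lemmas. The remaining proofs are in the Appendix.

## 2. Related work

Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018) obtained the rate $d/n$ in expectation for exp-concave losses. Their leave-one-out arguments, like that of Forster and Warmuth (2002), amount to summing leverage scores. Mehta (2017) gave high probability bounds with an extra logarithm, which (1) removes for losses with local norms. Sums of generalized leverage scores also appear as *total sensitivity* in coreset theory (Langberg and Schulman, 2010) and in the sparsification of PSD sums (Basu et al., 2025).

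For a single Euclidean norm, Shalev-Shwartz et al. (2009) proved a dimension-free bound in expectation and showed that uniform convergence can fail. Klochkov and Zhivotovskiy (2021), building on Feldman and Vondrák (2019) and Bousquet et al. (2020), obtained the rate $\log n\,\log(1/\delta)/n$. The remaining logarithm in Hilbert space is addressed by Nguyen-Cung and Nguyen (2026), and we claim no novelty for that special case.

Classical asymptotics express the gap between test and training error as the trace of an inverse Hessian times a gradient covariance (Takeuchi, 1976). Finite-sample excess risk bounds involving this trace are known for smooth, self-concordant losses (Marteau-Ferey et al., 2019; Ostrovskii and Bach, 2021). Theorem 3.10 requires no smoothness.

Several of our tools are borrowed. Suffix averaging combined with a reverse martingale comes from Aden-Ali et al. (2023). Lemma 5.2 adapts the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013). The lower bound projects a Gaussian vector onto a convex body, as in discrepancy theory (Rothvoss, 2017).

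Lemma 5.1 is a discrete analogue of Ramer's (1974) Gaussian change of variables. Random linear perturbations on the cube are familiar from perturb-and-MAP sampling (Papandreou and Yuille, 2011), and we claim no priority for reading a product as a probability involving uniform thresholds. The step we believe to be new is the determinant lower bound on the probability of being a *global* minimizer.

## 3. Main results and examples

Let $\mathcal H$ be a family of PSD $d\times d$ matrices.

**Assumption 3.1.** For each $z\in\mathsf Z$ there is $\mathsf H_z\in\mathcal H$ such that $f(\cdot,z)$ is $\sigma$-strongly convex and $L$-Lipschitz on $\mathcal W$ in the seminorm $\|\cdot\|_z=\|\cdot\|_{\mathsf H_z}$.

This is the assumption of Puchkin and Zhivotovskiy (2023) applied to the samples $(z,\dots,z)$. Conversely, it implies their two inequalities with the matrix $n^{-1}\sum_i\mathsf H_{Z_i}$. The following elementary facts are proved in the Appendix.

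**Proposition 3.2.** *Let $\phi$ be $\sigma$-strongly convex on $\mathcal W$ in $\|\cdot\|_{\mathsf H}$.*

*(i) If $u$ minimizes $\phi$ over $\mathcal W$, then $\phi(w)\ge\phi(u)+\frac\sigma2\|w-u\|_{\mathsf H}^2$ on $\mathcal W$.*

*(ii) If $\phi$ is also $L$-Lipschitz, it has a convex extension to $\mathbb R^d$ whose subgradients all satisfy $gg^\top\preceq L^2\mathsf H$. For $u,w\in\mathcal W$ and such a subgradient $g$ at $u$,*
$$\phi(w)\ge\phi(u)+\langle g,w-u\rangle+\tfrac\sigma2\|w-u\|_{\mathsf H}^2,\qquad \|w-u\|_{\mathsf H}\le 2L/\sigma .$$

Define the *total leverage* of the family by
$$\kappa_n(\mathcal H)=\sup\Big\{\sum_{i=1}^N\tau(\mathsf H_i,\ \mathsf H_1+\dots+\mathsf H_N):\ N\le n,\ \mathsf H_1,\dots,\mathsf H_N\in\mathcal H\Big\}.$$
With $\mathsf H=\sum_i\mathsf H_i$, the $i$-th term is at most $\min\{1,\operatorname{tr}(\mathsf H^\dagger\mathsf H_i)\}$. Hence $1\le\kappa_n(\mathcal H)\le\min\{n,d\}$.

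Let $\widehat w_k$ be an ERM for the first $k$ observations, and set
$$\overline w=\frac1m\sum_{k=2m}^{3m-1}\widehat w_k,\qquad m=\lfloor n/3\rfloor .$$
This estimator uses no knowledge of $\mathcal H$, $L$, $\sigma$ or $\delta$.

**Theorem 3.3.** *There are universal constants $c,C>0$ with the following property. For any family $\mathcal H$, any $n\ge3$ and any $\delta\in(0,1/8]$, put*
$$\psi=\frac{L^2}{\sigma}\min\Big\{1,\ \frac{\kappa_n(\mathcal H)+\log(1/\delta)}{n}\Big\}.$$

*(i) Under Assumption 3.1, $F(\overline w)-F(w^*)\le C\psi$ with probability at least $1-\delta$.*

*(ii) There is a problem $(\mathcal W,\mathsf Z,f)$ satisfying Assumption 3.1 on which every $\mathcal W$-valued estimator has, for some $P$, excess risk at least $c\psi$ with probability greater than $\delta$.*

We turn to ERM. Call a family $\mathcal A$ of PSD $r\times r$ matrices a *representation* of the local norms if $\mathsf H_z=\mathcal T(\mathsf A_z)$, where $\mathsf A_z\in\mathcal A$ and $\mathcal T$ is a fixed linear map that sends PSD matrices to PSD matrices. The choice $\mathcal A=\mathcal H$, $r=d$ is always available.

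**Theorem 3.4.** *Let Assumption 3.1 hold, let $\mathcal A$ be a representation by $r\times r$ matrices, and let $\kappa=\kappa_n(\mathcal A)$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$F(\widehat w)-F(w^*)\ \lesssim\ \frac{L^2\big(\kappa\log(er/\kappa)+\log(1/\delta)\big)}{\sigma n}\ \le\ \frac{L^2\big(r+\log(1/\delta)\big)}{\sigma n}.$$

Thus ERM is within a factor $\log(ed)$ of optimal for every family. It is optimal whenever there is a representation with $r\lesssim\kappa_n(\mathcal H)$. In general, some loss is unavoidable.

**Proposition 3.5.** *For all large $n$, there are a problem satisfying Assumption 3.1 with $\sigma=1$, $L=4$, $d\le2^n$ and $\kappa_n(\mathcal H)\le2n^{3/4}$, and a distribution $P$, such that the unique ERM has excess risk at least $1/10$ with probability greater than $\exp(-2n^{3/4}\log n)$.*

At this confidence level, $\overline w$ has excess risk $O(n^{-1/4}\log n)$. The example also shows that the factor $\log(er/\kappa)$ in Theorem 3.4 cannot be replaced by $o(\log^{1/4}r)$.

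**Example 3.6 (The two known cases).** With $r=d$, Theorem 3.4 gives (1). If $\mathsf H_z=\mathsf I$ for all $z$, take $r=1$ and $\mathcal T(a)=a\mathsf I$. The theorem then gives $L^2\log(e/\delta)/(\sigma n)$, which involves neither $d$ nor $\log n$.

**Example 3.7 (Vector-valued prediction).** Let $w$ be a $q\times r$ matrix and $f(w,(x,y))=\ell(wx,y)$. Assume that $\ell(\cdot,y)$ is $\sigma$-strongly convex and $L$-Lipschitz in the Euclidean norm on the set of possible predictions. Then $\mathsf H_z=xx^\top\otimes\mathsf I_q$ is represented by $xx^\top$, and $\kappa_n(\mathcal H)=\min\{n,r\}$. ERM therefore attains the optimal rate
$$\frac{L^2\,(r+\log(1/\delta))}{\sigma n}$$
for any number $q$ of outputs, without smoothness or conditions on the covariance of $x$. The bound (1) has $qr$ in place of $r$. Restricting $x$ to basis vectors covers $r$ strongly convex tasks with arbitrary frequencies and arbitrary convex coupling constraints.

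**Example 3.8 (Few missing directions).** Let $\mathcal H$ consist of all orthogonal projectors with kernel of dimension at most $s<d$. A sum $\mathsf H$ of $N$ of them has at most $2s$ eigenvalues below $N/2$. If $\Pi$ projects onto the corresponding eigenspace, then
$$\tau(\mathsf H_i,\mathsf H)\le 2/N+\operatorname{tr}(\mathsf H_i\mathsf H^\dagger\Pi).$$
Summing gives $\kappa_n\le2s+2$. Coordinate projectors give $\kappa_n\ge\min\{n,s+1\}$. The minimax rate is thus governed by $s+1$, whatever the dimension.

**Example 3.9 (An unavoidable logarithm).** Let $d\ge n$, and let $\mathcal H$ consist of the projectors onto the first $j$ coordinates, $1\le j\le d$. In any list of them, the $i$-th largest has leverage at most $1/i$, with equality when they are distinct. So $\kappa_n=\sum_{i\le n}1/i$, and every estimator must pay $\log n/n$ on some convex reference set.

**On sharp constants.** Our method also applies to losses that are merely convex, when a regularizer supplies the curvature. Let $f(\cdot,z)$ be convex on $\mathbb R^d$. Let $R$ be continuous and $1$-strongly convex on $\mathcal W$ in $\|\cdot\|_{\mathsf K}$, where $\mathsf K\succ0$, and let $\widehat w$ minimize $\widehat F+R$.

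By the subdifferential sum rule, there are $g_i\in\partial f(\widehat w,Z_i)$ such that $\widehat w$ also minimizes $R+\frac1n\sum_i\langle g_i,\cdot\rangle$. Given an independent test sample $Z_1',\dots,Z_n'$, choose any $g_i'\in\partial f(\widehat w,Z_i')$ and put
$$\Delta_i=f(\widehat w,Z_i')-f(\widehat w,Z_i),\qquad \mathsf G=\mathsf K^{-1/2}\Big(\frac1{2n}\sum_{i=1}^n(g_i'-g_i)(g_i'-g_i)^\top\Big)\mathsf K^{-1/2}.$$

**Theorem 3.10.** *Fix $\lambda>0$, $\theta\in(0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, if $\lambda(\max_i|\Delta_i|+2\|\mathsf G\|)\le\theta$, then*
$$\frac1n\sum_{i=1}^n\Delta_i\ \le\ \frac{\operatorname{tr}\mathsf G}{(1-\theta)\,n}+\frac\lambda n\sum_{i=1}^n\Delta_i^2+\frac{\log(1/\delta)}{\lambda n}.$$

Every quantity here is evaluated at $\widehat w$, and $\operatorname{tr}\mathsf G/n$ is Takeuchi's correction. Its coefficient cannot be lowered. To see this, take $f(w,z)=-\langle z,w\rangle$, $R(w)=\|w\|^2/2$, $\mathcal W=[-1,1]^d$ and $Z$ uniform on $\{\pm1\}^d$, with $\lambda=d^{-1/2}$ and $\theta=3\lambda$. As $n\to\infty$ and then $d\to\infty$, both sides multiplied by $n$ equal $d+O_P(\sqrt d)$.

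## 4. Proof of Theorem 3.3

By rescaling $f$ and $w$, we assume $L=\sigma=1$ from now on. Put $h(w,z)=f(w,z)-f(w^*,z)$. Proposition 3.2, with the proof of part (i) applied to $F$, gives
$$|h(w,z)|\le\|w-w^*\|_z\le2,\qquad Ph(w,Z)\ge\tfrac12P\|w-w^*\|_Z^2.\tag{2}$$

Fix $t>0$. Call an event *likely* if its probability is at least $1-Ce^{-t}$ for a universal $C$. The upper bounds follow by taking $t=\log(C/\delta)$. We need two standard lemmas, which are proved in the Appendix.

**Lemma 4.1.** *Let $(\xi_k)$ be a finite adapted sequence with conditional means $\mu_k$.*

*(a) If $\xi_k\in[0,1]$, it is likely that $\sum\xi_k\le2\sum\mu_k+t$ and $\sum\mu_k\le2\sum\xi_k+2t$.*

*(b) If $|\xi_k|\le3$ and the conditional second moments are at most $9\mu_k$, it is likely that $0\le\sum\mu_k\le2\sum\xi_k+36t$.*

**Lemma 4.2.** *Let $\mathsf H_1,\mathsf H_2,\dots$ be i.i.d. in $\mathcal H$, and let $\tau_k=\tau(\mathsf H_k,\mathsf H_1+\dots+\mathsf H_k)$. For $l<N\le2l$ and $p\ge1$, it is likely that*
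$$\sum_{k=l+1}^N\min\{1,p\tau_k\}\le2p\,\kappa_N(\mathcal H)+t.$$

### 4.1. The upper bound

Let $\Omega$ be $s$-strongly convex in $\|\cdot\|_{\mathsf K}$, with minimizer $u$ over $\mathcal W$. Let $\phi$ be $s$-strongly convex and $G$-Lipschitz in $\|\cdot\|_{\mathsf H}$. By Proposition 3.2,
$$(\Omega+\phi)(w)\ge\Omega(u)+\phi(u)-G\|w-u\|_{\mathsf H}+\tfrac s2\|w-u\|^2_{\mathsf K+\mathsf H}.$$
Minimizing over $w$ gives
$$\phi(u)\le\min(\Omega+\phi)-\min\Omega+\frac{G^2}{2s}\,\tau(\mathsf H,\mathsf K+\mathsf H).\tag{3}$$

Write $\mathsf H_k=\mathsf H_{Z_k}$ and $V_k=\min_w\sum_{i\le k}h(w,Z_i)\le0$. Summing (3), we get
$$\sum_{k=2m+1}^{3m}h(\widehat w_{k-1},Z_k)\le-V_{2m}+\frac12\sum_{k=2m+1}^{3m}\tau_k.\tag{4}$$

Bounding $-V_{2m}$ by the same recursion started at $k=1$ would cost a factor $\log n$. Instead, let two blocks of the sample exchange half of their curvature. Put
$$\widetilde h(w,z)=h(w,z)-\tfrac14\|w-w^*\|_z^2,\qquad V'=\min_w\Big\{\frac14\sum_{i=1}^m\|w-w^*\|_{Z_i}^2+\sum_{k=m+1}^{2m}\widetilde h(w,Z_k)\Big\}.$$
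Define $V''$ in the same way with the two blocks interchanged. The two objectives add up to $\sum_{i\le2m}h(w,Z_i)$, so $V_{2m}\ge V'+V''$.

The function $\widetilde h(\cdot,z)$ is $\frac12$-strongly convex and $2$-Lipschitz. By (2), $|\widetilde h|\le3$ and
$$P\widetilde h^2\le\tfrac94P\|w-w^*\|_Z^2\le9P\widetilde h .$$
Start from the quadratic term in $V'$, whose minimum is zero, and add the other terms one at a time. By (3),
$$V'\ge\sum_{k=m+1}^{2m}\widetilde h(u_{k-1},Z_k)-4\sum_{k=m+1}^{2m}\tau_k,$$
where $u_{k-1}$ depends only on $Z_1,\dots,Z_{k-1}$. Lemmas 4.1(b) and 4.2 make $-V'\lesssim\kappa_n+t$ likely. The variable $V''$ has the same distribution as $V'$.

Applying both lemmas to (4), we find it likely that
$$\sum_{k=2m}^{3m-1}\big(F(\widehat w_k)-F(w^*)\big)\lesssim\kappa_n+t.$$
Part (i) follows from the convexity of $F$ and the bound $Ph\le2$. ∎

### 4.2. The lower bound

Take matrices $\mathsf H_j\in\mathcal H$ and vectors $g_j$ with $g_jg_j^\top\preceq\mathsf H_j$, indexed by a finite set $J$. Write $\|\cdot\|_j=\|\cdot\|_{\mathsf H_j}$ and $\mathsf H_J=\sum_{j\in J}\mathsf H_j$. The problem
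$$\begin{gathered}\mathsf Z=J\times[-\tfrac12,\tfrac12],\qquad f(w,(j,y))=\tfrac12\|w\|_j^2-y\langle g_j,w\rangle,\\ \mathcal W=\{w\in\operatorname{range}\mathsf H_J:\ \|w\|_j\le\tfrac12\ \text{ for all }j\in J\}\end{gathered}\tag{5}$$
satisfies Assumption 3.1.

*The confidence term.* With one nonzero matrix and $\mathcal W$ restricted to a suitable segment, (5) becomes the scalar loss $w^2/2-yw$. Let $y\in\{\pm\frac12\}$ have mean $\mu$ or $-\mu$, where
$$\mu^2=\min\Big\{\frac1{16},\ \frac{\log(1/(4\delta))}{32n}\Big\}.$$
The Kullback–Leibler divergence between these two laws is at most $16\mu^2$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Theorem 2.2), under one of them an estimator misses the sign of the mean with probability at least $\frac14e^{-16n\mu^2}>\delta$. Its excess risk is then at least $\mu^2/2\gtrsim\min\{1,\log(1/\delta)/n\}$.

*The leverage term.* We choose large universal constants $T$, $C_0$ and $C_1$, in this order, with $C_0$ an integer. Put $\alpha=1/(8T)$.

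Pick $\mathsf H_1,\dots,\mathsf H_N\in\mathcal H$, with $N\le C_0n$, whose leverages sum to $\nu\ge\kappa_{C_0n}/2$. If $\nu<C_1$, the confidence term already proves the theorem, so assume $\nu\ge C_1$. Repeating the whole list does not change $\nu$, so we may assume $N\ge C_0n/2$.

Work on the range of $\sum_j\mathsf H_j$, in coordinates where this sum is $\mathsf I$. Let $g_j$ be a top eigenvector of $\mathsf H_j$ with $\|g_j\|^2=\|\mathsf H_j\|$. The matrix $\mathsf B$ with columns $g_j$ satisfies $\mathsf B\mathsf B^\top\preceq\mathsf I$ and $\operatorname{tr}\mathsf B\mathsf B^\top=\nu$.

Let $\xi$ have the standard Gaussian law $\gamma$ on $\mathbb R^N$. Put $x=\mathsf B\xi$ and $s_j=\mathbb E\|x\|_j^2$, so that $\sum_js_j=\nu$. We use (5) with
$$J=\{j:8\alpha^2s_j\le1\},\qquad N-|J|\le8\alpha^2\nu\le N/2 .$$
Let $P$ be uniform on the points $(j,y_j)$, $j\in J$, where $y_j=\xi_j\mathbf 1\{|\xi_j|\le T\}/(2T)$. Then
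$$|J|\,F(w)=\tfrac12\|w\|_{\mathsf H_J}^2-\langle b,w\rangle,\qquad b=\sum_{j\in J}y_jg_j .$$

We first find a feasible point of small risk. Consider the set
$$\mathcal K=\{a\in\mathbb R^N:\ \|\alpha\mathsf Ba\|_j\le\tfrac12\ \text{ for all }j\in J\}.$$
The Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures (Royen, 2014). Together with Markov's inequality, this gives
$$\gamma(\mathcal K)\ge\prod_{j\in J}(1-4\alpha^2s_j)\ge e^{-8\alpha^2\nu}.$$
Talagrand's (1996) transport inequality gives $\mathbb E\operatorname{dist}(\xi,\mathcal K)^2\le2\log(1/\gamma(\mathcal K))$.

Let $\xi'$ be the projection of $\xi$ onto $\mathcal K$. Put $x'=\mathsf B\xi'$ and $\zeta=x-2Tb$. Then
$$\mathbb E\|x-x'\|^2\le16\alpha^2\nu,\qquad \mathbb E\|\zeta\|^2\le8\alpha^2\nu+3\nu/T^2 .$$
Also, $\|x\|^2$ has mean $\nu$ and variance at most $2\nu$. For large $T$ and $C_1$, with probability at least $3/4$ we therefore have $\|x\|^2\ge\nu/2$ and $\|x-x'\|,\|\zeta\|\le\|x\|/4$.

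The projection of $\alpha x'$ onto the range of $\mathsf H_J$ lies in $\mathcal W$. On the event above, it follows that
$$|J|\,F(w^*)\le\frac{\alpha^2}2\|x'\|^2-4\alpha^2\langle x-\zeta,x'\rangle\le\Big(\frac{25}{32}-\frac74\Big)\alpha^2\|x\|^2\le-\frac{\alpha^2\nu}4.\tag{6}$$

Now consider any estimator $\widetilde w$. Write $b=b_1+b_2$, where $b_1$ collects the indices seen in the sample. With the convention $0/0=0$,
$$-|J|\,F(\widetilde w)\le b_1^\top\mathsf H_J^\dagger b_1+\frac{\langle b_2,\widetilde w\rangle^2}{\|\widetilde w\|^2_{\mathsf H_J}} .$$
The $y_j$ are independent and centered, with variance at most $1/4$. Each index is seen with probability at most $n/|J|\le4/C_0$. Moreover, $\sum_{j\in J}g_j^\top\mathsf H_J^\dagger g_j\le\kappa_{C_0n}\le2\nu$. So the first term has mean at most $2\nu/C_0$. Conditionally on the sample, the second term has mean at most $1/4$, because $\sum_{j\in J}g_jg_j^\top\preceq\mathsf H_J$.

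For large $C_0$ and $C_1$, Markov's inequality gives $-|J|F(\widetilde w)\le\alpha^2\nu/8$ with probability at least $3/4$. Combined with (6), the excess risk is at least $\alpha^2\nu/(8|J|)\gtrsim\kappa_n/n$ with probability at least $1/2$. Averaging over $\xi$ shows that this holds for some fixed $P$. The larger of the two lower bounds proves part (ii). ∎

## 5. Proof of Theorem 3.4

We study how the *optimal value* of the empirical problem changes when observations are replaced by independent copies.

Let $S=(Z_1,\dots,Z_n)$ and $S'=(Z_1',\dots,Z_n')$ be independent samples from $P$. Let $S^D$ be $S$ with $Z_i$ replaced by $Z_i'$ for $i\in D$. Given a real function $V$ of a sample, call a vector $\Delta\in\mathbb R^n$ together with a PSD matrix $\mathsf M$ a *certificate* at $(S,S')$ if
$$V(S^D)\ge V(S)+\langle\Delta,\mathbf 1_D\rangle-\tfrac12\mathbf 1_D^\top\mathsf M\mathbf 1_D\qquad\text{for all }D\subseteq[n].\tag{7}$$

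**Lemma 5.1.** *Fix $V$, $\lambda>0$ and $\theta\in(0,1/2]$. With probability at least $1-e^{-t}$, every certificate with $\lambda(\|\Delta\|_\infty+\|\mathsf M\|)\le\theta$ satisfies*
$$\sum_i\Delta_i\le\frac{\operatorname{tr}\mathsf M}{2(1-\theta)}+\lambda\sum_i\Delta_i^2+\frac t\lambda .$$

Convexity supplies certificates. Let $\Omega$ be continuous and $1$-strongly convex in a seminorm $\|\cdot\|_{\mathsf K}$, let $\ell(\cdot,z)$ be convex on $\mathbb R^d$, and let
$$V(S)=\min_{w\in\mathcal W}\Big\{\Omega(w)+\sum_i\ell(w,Z_i)\Big\}$$
be attained at $\widehat w$. Choose $g_i\in\partial\ell(\widehat w,Z_i)$ such that $\widehat w$ minimizes $\Omega+\sum_i\langle g_i,\cdot\rangle$, and choose any $g_i'\in\partial\ell(\widehat w,Z_i')$. Set
$$\Delta_i=\ell(\widehat w,Z_i')-\ell(\widehat w,Z_i),\qquad b_i=g_i'-g_i .$$
Replace each loss in $V(S^D)$ by its tangent at $\widehat w$, and apply Proposition 3.2(i) to $\Omega+\sum_i\langle g_i,\cdot\rangle$. This yields
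$$V(S^D)\ge V(S)+\sum_{i\in D}\Delta_i+\min_{v\in\mathcal W-\widehat w}\Big\{\tfrac12\|v\|_{\mathsf K}^2+\sum_{i\in D}\langle b_i,v\rangle\Big\}.\tag{8}$$

If $\mathsf K\succ0$, minimizing over all $v\in\mathbb R^d$ gives a certificate with $\mathsf M_{ij}=b_i^\top\mathsf K^{-1}b_j$. In the setting of Theorem 3.10, take $\Omega=nR$, so that $\operatorname{tr}\mathsf M=2\operatorname{tr}\mathsf G$ and $\|\mathsf M\|=2\|\mathsf G\|$. That theorem is now immediate from Lemma 5.1.

For Theorem 3.4, one half of the sample will serve as $\Omega$ for the other half. Its curvature need not dominate the local norms of fresh observations. The next lemma shows that it does after a few of them are deleted.

**Lemma 5.2.** *Let $\mathsf A_1,\dots,\mathsf A_{3m},\mathsf A_1',\dots,\mathsf A_m'$ be i.i.d. in a family $\mathcal A$ of PSD $r\times r$ matrices. Let $\kappa_{2m}(\mathcal A)\le\kappa\le r$, and put*
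$$\Gamma=\kappa\log(er/\kappa)+t,\qquad \mathsf K_{3m}=\sum_{i\le3m}\mathsf A_i .$$
*It is likely that some $J\subseteq[m]$ satisfies*
$$m-|J|\lesssim\Gamma,\qquad\sum_{j\in J}\tau(\mathsf A_j',\mathsf K_{3m})\lesssim\Gamma,\qquad\sum_{j\in J}\mathsf A_j'\preceq192\,\mathsf K_{3m}.$$

Both lemmas are proved in Section 6. We now deduce the theorem. By (2), we may assume $n\ge6$. Split $[n]$ into two parts whose sizes differ by at most one, and let $I$ be either part. Put
$$\Omega=\sum_{i\notin I}h(\cdot,Z_i),\qquad\mathsf K=\sum_{i\notin I}\mathsf H_{Z_i}.$$

With $m=\lfloor n/6\rfloor$, there are at least $3m$ observations outside $I$. The observations $Z_i,Z_i'$, $i\in I$, fit into twelve batches of size $m$, padded with independent copies if needed. Apply Lemma 5.2 to each batch, and then apply the order-preserving map $\mathcal T$. Let $J$ be the set of $i\in I$ for which both $Z_i$ and $Z_i'$ are retained. With $\rho=12\cdot192$, it is likely that
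$$|I\setminus J|\lesssim\Gamma,\qquad\sum_{i\in J}\big(\tau(\mathsf H_{Z_i},\mathsf K)+\tau(\mathsf H_{Z_i'},\mathsf K)\big)\lesssim\Gamma,\qquad\sum_{i\in J}(\mathsf H_{Z_i}+\mathsf H_{Z_i'})\preceq\rho\mathsf K.\tag{9}$$

Use (8) on the indices in $I$, with $\ell=h$ extended as in Proposition 3.2. Then
$$b_ib_i^\top\preceq2(\mathsf H_{Z_i}+\mathsf H_{Z_i'}),\qquad|\Delta_i|\le4,\qquad|\langle b_i,v\rangle|\le4\ \text{ on }\mathcal W-\widehat w .$$
For $i\in J$, the vector $b_i$ lies in the range of $\mathsf K$ by (9). Therefore
$$\widetilde\Delta_i=\Delta_i-4\cdot\mathbf 1\{i\notin J\},\qquad\mathsf M_{ij}=b_i^\top\mathsf K^\dagger b_j\,\mathbf 1\{i,j\in J\}$$
is a certificate. It satisfies $\|\widetilde\Delta\|_\infty\le8$, $\|\mathsf M\|\le2\rho$ and $\operatorname{tr}\mathsf M\lesssim\Gamma$.

Apply Lemma 5.1 conditionally on the observations outside $I$, with $\theta=1/2$ and $\lambda=1/(16+4\rho)$. Write $h_i=h(\widehat w,Z_i)$ and $h_i'=h(\widehat w,Z_i')$. Since $\lambda\Delta_i^2\le(h_i^2+h_i'^2)/8$, it is likely that
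$$\sum_{i\in I}\big(h_i'-\tfrac18h_i'^2\big)\le\sum_{i\in I}\big(h_i+\tfrac18h_i^2\big)+C\Gamma .$$

Given the training sample, the terms on the left are i.i.d. By (2), their mean is at least $\frac34(F(\widehat w)-F(w^*))$, and they satisfy the conditions of Lemma 4.1(b). Apply that lemma and add the resulting inequalities for the two choices of $I$. It is likely that
$$\tfrac34n\big(F(\widehat w)-F(w^*)\big)\le2\sum_{i=1}^n\big(h_i+\tfrac18h_i^2\big)+C'\Gamma .$$
The sum on the right is nonpositive, because Proposition 3.2(i) gives
$$\sum_ih_i\le-\tfrac12\sum_i\|\widehat w-w^*\|_{Z_i}^2\le-\tfrac12\sum_ih_i^2 .$$
This proves Theorem 3.4. ∎

## 6. Proofs of Lemmas 5.1 and 5.2

### 6.1. Proof of Lemma 5.1

We begin with a volume estimate.

**Lemma 6.1.** *Let $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_n)$ and $0\preceq\mathsf M\prec\Lambda$. The set*
$$E=\Big\{y\in\prod_i[0,\Lambda_i]:\ \langle y,\mathbf 1_D\rangle\ge\tfrac12\mathbf 1_D^\top\mathsf M\mathbf 1_D\ \text{ for all }D\subseteq[n]\Big\}$$
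*has volume at least $\sqrt{\det\Lambda\,\det(\Lambda-\mathsf M)}$.*

*Proof.* Put $\mathsf Q=\Lambda-\mathsf M$ and $B=\prod_i[-\Lambda_i/2,\Lambda_i/2]$. The substitution $x_i=\Lambda_i/2-y_i$ maps $E$ onto
$$E_0=\{x\in B:\ \langle x,k\rangle\le\tfrac12k^\top\mathsf Qk\ \text{ for all }k\in\{0,1\}^n\}.$$
Compare this set with
$$\mathcal V=\{x\in\mathbb R^n:\ \langle x,k\rangle\le\tfrac12k^\top\mathsf Qk\ \text{ for all }k\in\mathbb Z^n\}.$$
The inequalities defining $\mathcal V$ say that $\|x\|_{\mathsf Q^{-1}}\le\|x-\mathsf Qk\|_{\mathsf Q^{-1}}$. So $\mathcal V$ is a Voronoi cell of the lattice $\mathsf Q\mathbb Z^n$. Its lattice translates tile $\mathbb R^n$, and its volume is $\det\mathsf Q$.

The cell is symmetric. Taking $k=\pm e_i$ shows that $\mathcal V\subseteq B$. Hence $\mathcal V\subseteq E_0\cap(-E_0)$.

Within $B$, the set $E_0$ is decreasing in each coordinate and $-E_0$ is increasing. Under a product measure, such sets are negatively correlated (Harris, 1960). Thus
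$$\frac{\det\mathsf Q}{\det\Lambda}\le\frac{\operatorname{vol}(E_0\cap(-E_0))}{\operatorname{vol}B}\le\Big(\frac{\operatorname{vol}E_0}{\det\Lambda}\Big)^2. \qquad\blacksquare$$

We now prove Lemma 5.1. Replacing $V$ by $\lambda V$, assume $\lambda=1$. Fix the two samples. For $\varepsilon\in\{\pm1\}^n$, let $(S_\varepsilon,S'_\varepsilon)$ be obtained by exchanging $Z_i$ and $Z_i'$ whenever $\varepsilon_i=-1$.

Call $\varepsilon$ *bad* if some certificate at $(S_\varepsilon,S_\varepsilon')$ meets the norm condition and violates the conclusion. Each pair $(S_\varepsilon,S'_\varepsilon)$ has the same law as $(S,S')$. It therefore suffices to show that at most $2^ne^{-t}$ sign vectors are bad.

Let $U$ be uniform on $[-1,1]^n$, and consider the random function
$$\varepsilon\mapsto V(S_\varepsilon)+\tfrac12\langle U,\varepsilon\rangle .$$
Its minimizer is almost surely unique. We show that each bad vector is the minimizer with probability at least $2^{-n}e^t$.

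Fix a bad $\varepsilon$ and a violating certificate $(\Delta,\mathsf M)$. Put $y_i=\Delta_i-\varepsilon_iU_i$ and $\Lambda_i=1+\Delta_i$. The norm condition gives $\mathsf M\prec\Lambda$. By (7), flipping the signs in $D$ increases the random function by at least
$$\langle y,\mathbf 1_D\rangle-\tfrac12\mathbf 1_D^\top\mathsf M\mathbf 1_D .$$
So $\varepsilon$ is a minimizer whenever $y\in E$. The vector $y$ has density $2^{-n}$ on $\prod_i[0,\Lambda_i]$, so this event has probability $2^{-n}\operatorname{vol}E$. By Lemma 6.1,
$$\begin{aligned}\log\operatorname{vol}E&\ge\sum_i\log(1+\Delta_i)+\tfrac12\log\det\big(\mathsf I-\Lambda^{-1/2}\mathsf M\Lambda^{-1/2}\big)\\&\ge\sum_i\Delta_i-\sum_i\Delta_i^2-\frac{\operatorname{tr}\mathsf M}{2(1-\|\Delta\|_\infty-\|\mathsf M\|)}\ >\ t .\end{aligned}$$
The second step uses $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $-\log(1-x)\le x/(1-x)$ for each eigenvalue. The last step holds because the certificate violates the conclusion.

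The probabilities of being the minimizer sum to one. Hence there are at most $2^ne^{-t}$ bad vectors. ∎

### 6.2. Proof of Lemma 5.2

Put $p=\log(er/\kappa)\ge1$ and $\mathsf K_k=\sum_{i\le k}\mathsf A_i$.

*Step 1: deleting matrices of large leverage.* The function $\varphi_k(\mathsf A)=\min\{1,p\,\tau(\mathsf A,\mathsf K_k)\}$ is nonincreasing in $k$. Let $\tau_k=\tau(\mathsf A_k,\mathsf K_k)$. If $\tau_k\le1/2$, then $\mathsf A_k\preceq2\tau_k\mathsf K_{k-1}$. So in every case
$$\varphi_{k-1}(\mathsf A_k)\le\min\{1,2p\tau_k\}.$$
Let $\overline\varphi_k$ be the mean of $\varphi_k$ at an independent matrix. By Lemmas 4.1(a) and 4.2, it is likely that
$$m\overline\varphi_{2m}\le\sum_{k=m+1}^{2m}\overline\varphi_{k-1}\le2\sum_{k=m+1}^{2m}\varphi_{k-1}(\mathsf A_k)+2t\lesssim\Gamma .$$
Another use of Lemma 4.1(a) makes $\sum_j\varphi_{2m}(\mathsf A_j')\lesssim\Gamma$ likely.

Call $\mathsf A$ *light* if $\varphi_{2m}(\mathsf A)<1$. On this event, at most $O(\Gamma)$ of the $\mathsf A_j'$ are not light. The leverages of the light ones sum to $O(\Gamma)$.

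*Step 2: a barrier.* For $\mathsf Y\succ0$, define
$$\Phi(\mathsf Y)=\log\det(\mathsf I-e^{-\mathsf Y})\le0,\qquad\mathsf N=(e^{\mathsf Y}-\mathsf I)^{-1}.$$
The function $\Phi$ is concave, being the trace of a concave scalar function.

We use the Golden–Thompson inequality in the form $\operatorname{tr}e^{k(\mathsf C+\mathsf D)}\le\operatorname{tr}(e^{\mathsf C/2}e^{\mathsf D}e^{\mathsf C/2})^k$, valid for symmetric matrices and integers $k\ge1$ (Bhatia, 1997, Section IX.3). For symmetric $\mathsf B$,
$$\mathsf I-e^{-\mathsf Y/2}e^{-\mathsf B}e^{-\mathsf Y/2}=(\mathsf I-e^{-\mathsf Y})^{1/2}\big[\mathsf I+\mathsf N^{1/2}(\mathsf I-e^{-\mathsf B})\mathsf N^{1/2}\big](\mathsf I-e^{-\mathsf Y})^{1/2}.$$
Suppose the bracket is positive definite. Then $\operatorname{tr}e^{-k(\mathsf Y+\mathsf B)}\to0$ as $k\to\infty$, so $\mathsf Y+\mathsf B\succ0$. Comparing the power series of the logarithms term by term gives
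$$\Phi(\mathsf Y+\mathsf B)\ge\Phi(\mathsf Y)+\log\det\big[\mathsf I+\mathsf N^{1/2}(\mathsf I-e^{-\mathsf B})\mathsf N^{1/2}\big].$$

Let $0\preceq\mathsf X\preceq\mathsf I$, $s=\operatorname{tr}(\mathsf N\mathsf X)$ and $c=1/96$. We have $\mathsf I-e^{-\mathsf X}\succeq\mathsf X/2$ and $e^{c\mathsf X}-\mathsf I\preceq2c\mathsf X$. Consequently,
$$\Phi(\mathsf Y+\mathsf X)-\Phi(\mathsf Y)\ge\log(1+s/2)\ge\tfrac13\min\{1,s\}.\tag{10}$$
If $s<1$, then also $\mathsf Y-c\mathsf X\succ0$ and
$$\Phi(\mathsf Y-c\mathsf X)-\Phi(\mathsf Y)\ge\log(1-2cs)\ge-4cs.\tag{11}$$

*Step 3: sequential deletion.* Condition on $\mathsf A_1,\dots,\mathsf A_{2m}$ and work on the range of $\mathsf K_{2m}$. Put $\mathsf X(\mathsf A)=p\,\mathsf K_{2m}^{-1/2}\mathsf A\mathsf K_{2m}^{-1/2}$ if $\mathsf A$ is light, and $\mathsf X(\mathsf A)=0$ otherwise. The matrices $\mathsf X_j=\mathsf X(\mathsf A_{2m+j})$ and $\mathsf X_j'=\mathsf X(\mathsf A_j')$ are i.i.d. and lie between $0$ and $\mathsf I$.

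Start from $\mathsf Y_0=p\mathsf I$. At step $j$, let $\mathsf N$ correspond to $\mathsf Y_{j-1}$ and put
$$\xi_j=\min\{1,\operatorname{tr}\mathsf N\mathsf X_j\},\qquad\xi_j'=\min\{1,\operatorname{tr}\mathsf N\mathsf X_j'\},$$
$$\mathsf Y_j=\mathsf Y_{j-1}+\tfrac12\mathsf X_j-\tfrac c2\,\mathbf 1\{\xi_j'<1\}\,\mathsf X_j' .$$
By concavity, (10) and (11), every $\mathsf Y_j$ is positive definite and
$$0\ge\Phi(\mathsf Y_m)\ge\Phi(\mathsf Y_0)+\tfrac16\sum_j\xi_j-2c\sum_j\xi_j' .$$
Here $\Phi(\mathsf Y_0)\ge-2re^{-p}\ge-\kappa$. The variables $\xi_j$ and $\xi_j'$ have the same conditional mean given the past. Lemma 4.1(a) therefore makes $\sum\xi_j'\le4\sum\xi_j+5t$ likely, and on this event $\sum\xi_j'\le48\kappa+10t$.

Let $J$ consist of the indices for which $\mathsf A_j'$ is light and $\xi_j'<1$. The last bound and Step 1 give the first two assertions of the lemma. Finally, $\mathsf Y_m\succ0$ implies
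$$c\sum_{j\in J}\mathsf A_j'\preceq2\mathsf K_{2m}+\sum_{j\le m}\mathsf A_{2m+j}\preceq2\mathsf K_{3m},$$
which is the third. ∎

## 7. Conclusion

Total leverage is the quantity that replaces the dimension for losses with local norms. It determines the minimax excess risk for every family, and a parameter-free average of empirical minimizers attains this rate. ERM is optimal whenever the family has a representation of size comparable to its total leverage, but it can fail otherwise.

Two questions remain open. We locate the worst-case extra factor for ERM only between $\log^{1/4}d$ and $\log d$. Also, our minimax statement allows the worst convex reference set, and the rate for a prescribed pair $(\mathcal W,\mathcal H)$ may be smaller.

## Appendix A. Proofs of auxiliary results

### A.1. Proof of Proposition 3.2

Suppose $\phi\ge\phi(u)+\langle g,\cdot-u\rangle$ on $\mathcal W$. For $v=w-u$ and $\alpha\in(0,1)$,
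$$\alpha\langle g,v\rangle\le\phi(u+\alpha v)-\phi(u)\le\alpha(\phi(w)-\phi(u))-\tfrac\sigma2\alpha(1-\alpha)\|v\|_{\mathsf H}^2 .$$
Dividing by $\alpha$ and letting $\alpha\to0$ gives the quadratic lower bound. The case $g=0$ is part (i).

For part (ii), use the extension $x\mapsto\min_{w\in\mathcal W}\{\phi(w)+L\|x-w\|_{\mathsf H}\}$. It is convex and $L$-Lipschitz on $\mathbb R^d$, so its subgradients satisfy $gg^\top\preceq L^2\mathsf H$. Adding the quadratic lower bounds at $u$ and at $w$ gives $\sigma\|v\|_{\mathsf H}^2\le2L\|v\|_{\mathsf H}$. ∎

### A.2. Proofs of Lemmas 4.1 and 4.2

Conditionally on the past, in case (a) we have $\mathbb Ee^{\xi_k}\le e^{2\mu_k}$ and $\mathbb Ee^{-\xi_k}\le e^{-\mu_k/2}$. In case (b), the inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb Ee^{-\xi_k/18}\le e^{-\mu_k/36}$. Markov's inequality for the corresponding supermartingales proves Lemma 4.1.

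For Lemma 4.2, let $\mathcal G_k$ be generated by the multiset $\{\mathsf H_1,\dots,\mathsf H_k\}$ and by $\mathsf H_{k+1},\dots,\mathsf H_N$. These sigma-fields increase as $k$ decreases, and $\tau_k$ is $\mathcal G_{k-1}$-measurable. Exchangeability gives $\mathbb E[\tau_k\mid\mathcal G_k]\le\kappa_N/k$. Apply Lemma 4.1(a) in reverse time, and use $\sum_{k=l+1}^N1/k\le1$. ∎

### A.3. Proof of Proposition 3.5

Put
$$\varepsilon=n^{-3/4},\qquad k=\lfloor n^{3/4}\rfloor,\qquad a=1+n\varepsilon,\qquad\beta=\frac{k}{a\sqrt n}.$$
For large $n$, we have $\beta\in[1/2,1]$. Let $P$ be uniform on $\mathsf Z=[n^2]\times\{\pm1\}$.

*A random code.* Let $T_1,\dots,T_Q\subset\mathsf Z$ be graphs of functions $[n^2]\to\{\pm1\}$, so that $P(T_q)=1/2$. Let $\mathcal E$ be the event that the following three conditions hold:

- the sample points have distinct first coordinates;
- one set $T_q$ contains the whole sample;
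- every other set misses at least $k$ sample points.

Put $\pi=2^{-n}\sum_{j<k}\binom nj\le2^{-n}n^k$ and $Q=\lfloor1/(2\pi)\rfloor$. If the functions are chosen independently and uniformly, then $\mathcal E$ has probability at least
$$\tfrac12\,Q\,2^{-n}(1-\pi)^{Q-1}\ge n^{-k}/16>\exp(-2n^{3/4}\log n).$$
Fix a choice of the sets that achieves this bound.

*The problem.* For $w=(y,u)\in\mathbb R^{\mathsf Z}\times\mathbb R^Q$, define
$$\|w\|_z^2=\varepsilon\|w\|^2+y_z^2+\sum_{q:z\notin T_q}u_q^2,\qquad f(w,z)=\tfrac12\|w\|_z^2-y_z+\max_{q:z\notin T_q}u_q,$$
where an empty maximum is zero. Let $\mathcal W$ be given by $0\le y_z\le1$, $\varepsilon\|y\|^2\le1$, $u\ge0$, $\|u\|\le1$ and
$$u_q\ge\frac1{\sqrt n}\Big(\sum_{z\in T_q}y_z-\frac{n-k}a\Big)\qquad\text{for all }q.\tag{12}$$
On $\mathcal W$ we have $\|w\|_z\le2$, so Assumption 3.1 holds with $\sigma=1$ and $L=4$. Since $\varepsilon\mathsf I\preceq\mathsf H_z\preceq2\mathsf I$, we have $\kappa_n\le2/\varepsilon$. The dimension is $2n^2+Q\le2^n$.

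*The ERM.* Suppose $\mathcal E$ holds, and let $T_q$ contain the sample $S$. Every $w\in\mathcal W$ satisfies
$$n\widehat F(w)\ge\sum_{z\in S}\Big(\frac a2y_z^2-y_z\Big)+\frac{n\varepsilon}2u_q^2,\qquad u_q\ge\frac1{\sqrt n}\Big(\sum_{z\in S}y_z-\frac{n-k}a\Big).$$
Subject only to the displayed constraint, this lower bound on $n\widehat F$ is minimized at
$$u_q=\frac{a\beta}{a+n\varepsilon}\in[\beta/2,\beta],\qquad y_z=\frac1a-\frac{\beta-u_q}{\sqrt n}\in[0,1/a]\quad(z\in S).$$

Set all other coordinates to zero. The remaining constraints (12) hold, because every other set contains at most $n-k$ sample points. The norm constraints hold because $n\varepsilon/a^2\le1$ and $\beta\le1$. So this point lies in $\mathcal W$, and the lower bound on $n\widehat F$ is an equality there. By strict convexity it is the unique ERM.

Finally, $F(w^*)\le F(0)=0$, whereas
$$F(\widehat w)\ge\frac{u_q}2-\frac1{2n}\ge\frac18-\frac1{2n}\ge\frac1{10}.\qquad\blacksquare$$
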